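# A Short Proof of the Minimax Regret for Experimentation and Commitment under Reward Shifts

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision-maker tests $K$ options for $N$ rounds and then commits to one of them until round $T$. The reward function changes at the moment of commitment. Jiang, Tang, and Zhang (2026) determined the minimax regret of this problem up to logarithmic factors and showed that their algorithm RAEC attains it. We give a short proof of both halves of this result, for the same algorithm and tuning, with explicit constants. Each half uses one elementary lemma twice. The upper bound charges a pull according to when it is made, so no individual arm has to be followed. The lower bound treats a policy's own worst-case regret as its sampling budget, which gives all parameter regimes without a case analysis.

## 1. Introduction

The option that earns the most today need not be the one worth keeping. When a permanent choice falls due on a known date, a trial run before that date has two purposes: it earns a reward, and it informs the choice. The two purposes may call for different trials.

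**Example 1 (An announced emissions charge).** A manufacturer can pilot several processes before an emissions charge takes effect, and must then adopt one. Each pilot reveals revenue and emissions, so it can be scored under both the old and the new rules. If the cleaner processes earn less today, then learning which of them to adopt costs current revenue.

Jiang, Tang, and Zhang (2026), henceforth JTZ, model this situation as a two-phase bandit problem. Their main result is a tight worst-case regret rate with three regimes. It consists of an upper bound for the Reserved Arm Eliminations for Commitment (RAEC) algorithm (their Theorem 1) and a matching lower bound (their Theorem 3). We ask:

> *Can one short argument for each bound cover all three regimes?*

### 1.1. Main Results

We answer affirmatively. Theorems 1 and 2 below are the two bounds of JTZ at full strength. Table 1 displays the rate, where $M=T-N$ is the length of the commitment phase.

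| Scenario | Range | Regret rate |
|---|---|---|
| Short experiment | $N\le K^{1/3}M^{2/3}$ | $M\sqrt{K/N}$ |
| Balanced | $N\ge K^{1/3}M^{2/3}$ and $M\ge K^{1/4}N^{3/4}$ | $K^{1/3}M^{2/3}$ |
| Short commitment | $M\le K^{1/4}N^{3/4}$ | $\sqrt{KN}$ |

*Table 1. The rate found by JTZ, for $K\le\min\{N,M\}$.*

The proof in JTZ is the only earlier one that we know. Ours simplifies it as follows.

- *Upper bound.* JTZ bound the number of pulls of each arm in terms of its gap and split the arms at a tuned threshold. They also analyze the commitment separately, count epochs for their union bounds, check that the reserved epochs fit into the budget, and treat extreme parameters as special cases. We replace these steps by one inequality that holds on every sample path. It applies equally to a pulled arm and to the committed arm.

- *Lower bound.* JTZ divide the arms into two groups and perturb two arms at once. They tune two gaps in three different ways, split cases according to how much the policy explores, and compare the results by regime. We perturb one arm at a time and show that the rescaled worst-case regret $r$ of any policy satisfies
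$$r\ge\sqrt{KN}\qquad\text{and}\qquad r\ge M\sqrt{K/\min\{N,r\}}.$$
Solving for $r$ gives the whole table.

The proofs of Theorems 1 and 2 use no lemma of JTZ and no known regret bound. We do not revisit the instance-dependent results of JTZ or their two extensions.

### 1.2. Related Work

The model, the algorithm, and the rate are due to JTZ. RAEC builds on the elimination methods of Even-Dar et al. (2006) and Auer and Ortner (2010). Our analysis of it combines two existing ideas. Liu et al. (2024) bound the gap of the arm that an elimination method plays in round $t$ by a function of $t$. Wang (2026), working with linear bandits, uses the nesting of the active sets to charge the first estimation failure at the scale of its own epoch.

Our Lemma 2 is the averaging argument of Auer et al. (2002), with an expected number of pulls in place of the horizon. Slivkins (2019, Chapter 2) similarly derives regret lower bounds from the difficulty of naming the best arm. Costly information is a known source of the exponent $2/3$ (Seldin et al. 2014, Alon et al. 2015), and it also drives the construction of JTZ. Using a policy's regret guarantee to limit its exploration is familiar from trade-off results such as those of Bubeck et al. (2011) and Lattimore (2015). Our contribution is to arrange these ideas so that neither bound has to be proved regime by regime.

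## 2. Preliminaries

An instance $\mathcal I=(\nu_1,\dots,\nu_K)$ consists of unknown distributions on an outcome space $O$. The reward functions $f,g:O\to[0,1]$ and the integers $N<T$ are known. In each round $t\le N$, a possibly randomized policy pulls an arm $I_t\in[K]$ and observes a fresh outcome drawn from $\nu_{I_t}$. It then commits to an arm $J$ for the remaining $M=T-N$ rounds.

For $h\in\{f,g\}$, let $\mu_{h,i}$ be the mean of $h$ under $\nu_i$, and define the gap $\Delta_{h,i}=\max_j\mu_{h,j}-\mu_{h,i}\in[0,1]$. Optimal arms need not be unique. The regret is
$$\mathrm{Reg}=\mathbb E\sum_{t=1}^N\Delta_{f,I_t}+M\,\mathbb E\,\Delta_{g,J}.$$

**More notation.** Logarithms are natural unless a base is shown. JTZ state both of their bounds in terms of
$$\Phi=\sqrt{\frac{KM^{2/3}\max\{M^{4/3},K^{1/3}N\}}{\min\{N,K^{1/3}M^{2/3}\}}}.$$
Put $b=K^{1/3}M^{2/3}$. Then $\Phi^2=\max\{b^3,KNb\}\cdot\max\{1/N,1/b\}$, and multiplying out gives
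$$\Phi=\max\left\{M\sqrt{K/N},\ b,\ \sqrt{Kb},\ \sqrt{KN}\right\}.\tag{1}$$

**Standard tools.** We use three textbook facts (Lattimore and Szepesvári 2020, Chapters 5, 14, and 15). Here $D$ denotes Kullback–Leibler divergence.

- *Hoeffding's inequality.* An average of $m$ i.i.d. $[0,1]$-valued variables differs from its mean by more than $u$ with probability at most $2e^{-2mu^2}$.
- *Pinsker's inequality.* For every event $A$, we have $Q(A)\le P(A)+\sqrt{D(P,Q)/2}$.
- *The chain rule.* Fix a policy. Let $P$ and $P'$ be the laws of its experiment-phase history, including any independent randomization, under the instances $(\nu_i)$ and $(\nu_i')$. Then $D(P,P')=\sum_i n_iD(\nu_i,\nu_i')$, where $n_i$ is the expected number of pulls of arm $i$ under $P$.

## 3. The Algorithm and Its Guarantee

### 3.1. Algorithm RAEC

RAEC runs one routine twice. The routine takes a reward function $h$ and a horizon $H\ge2$, and sets
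$$\eta_\ell=2^{-\ell},\qquad m_\ell=\left\lceil\frac{4\log H}{\eta_\ell^2}\right\rceil,\qquad A_1=[K].$$
In epoch $\ell=1,2,\dots$, it pulls each arm of $A_\ell$ until that arm has been pulled at least $m_\ell$ times in total. It computes the average $\hat\mu_{i,\ell}$ of $h$ over the first $m_\ell$ outcomes of arm $i$, and sets
$$A_{\ell+1}=\Big\{i\in A_\ell:\ \max_{j\in A_\ell}\hat\mu_{j,\ell}-\hat\mu_{i,\ell}\le\eta_\ell\Big\}.\tag{2}$$
These are the estimates analyzed by JTZ. We have only made the rounding of $m_\ell$ explicit. Given $\varepsilon>0$, the algorithm proceeds as follows.

**Stage I.** Run the routine with $(h,H)=(g,M)$ for $L=\max\{0,\lceil\log_2(1/\varepsilon)\rceil\}$ epochs. An epoch with a single active arm makes no pulls and keeps that arm.

**Stage II.** Start the routine again with $(h,H)=(f,N)$. Outcomes from Stage I count toward the targets $m_\ell$.

**Commitment Stage.** Sampling stops after round $N$, whichever stage is running, and an unfinished epoch eliminates nothing. Draw $J$ uniformly from the last active set of Stage I.

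### 3.2. The Regret Upper Bound of RAEC

**Theorem 1 (Regret upper bound; JTZ, Theorem 1).** *Let $N,M\ge2$ and*
$$\varepsilon=\max\left\{4\sqrt{\frac{K\log M}{N}},\ \Big(\frac{K\log M}{M}\Big)^{1/3}\right\}.$$
*On every instance, RAEC satisfies*
$$\mathrm{Reg}\ \le\ 24M\varepsilon+26\sqrt{KN\log N}\ \le\ 122\,\Phi\sqrt{\log T}.$$

The second bound gives the $\widetilde O(\Phi)$ statement of JTZ. The first also recovers the particular logarithmic factors obtained in their proof.

## 4. The Regret Upper Bound Analysis

The following lemma controls every active arm in every epoch.

**Lemma 1.** *For each of the two runs $(h,H)$ there is a random variable $Z_h\ge0$ with $\mathbb EZ_h\le4\sqrt K/H$ such that, on every sample path,*
$$\Delta_{h,i}\le4\eta_\ell+Z_h\qquad\text{for all }\ell\text{ and all }i\in A_\ell.$$

The variable $Z_h$ is four times the threshold of the first epoch with an inaccurate estimate. The short proof is in Appendix A.

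*Proof of Theorem 1.* Suppose that a stage makes $t$ pulls within its first $\ell$ epochs. No arm receives more than $m_\ell$ of them, and $\log H/\eta_\ell^2\ge4\log2>1$. Hence
$$t\le Km_\ell\le\frac{5K\log H}{\eta_\ell^2}.\tag{3}$$

**Step 1 (Stage I).** If Stage I makes any pull, then $L\ge1$, and so $\eta_L\ge\varepsilon/2$. By (3), it makes at most $20K\log M/\varepsilon^2\le20M\varepsilon$ pulls. Each costs at most $1$.

**Step 2 (Stage II).** By (3) and Lemma 1, the $t$-th pull of Stage II costs at most $4\sqrt{5K(\log N)/t}+Z_f$. Since $\sum_{t\le N}t^{-1/2}\le2\sqrt N$, the expected total is at most $8\sqrt{5KN\log N}+4\sqrt K$.

**Step 3 (Commitment).** Let $A_\ell$ be the last active set of Stage I. Then $\eta_\ell\le\varepsilon$. Indeed, either $\ell=L+1$, or Stage I used all $N$ rounds and (3) gives $\eta_\ell\le\sqrt{5K(\log M)/N}$. By Lemma 1, the commitment costs at most $4M\varepsilon+4\sqrt K$ in expectation.

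Adding the three steps gives the first bound, because $8\sqrt5<18$ and $N\log N>1$. The second follows from (1) and $\log T>1$, which give $M\varepsilon\le4\Phi\sqrt{\log T}$ and $\sqrt{KN\log N}\le\Phi\sqrt{\log T}$. ∎

## 5. The Regret Lower Bound

We use the class $\mathcal E_{\rm coord}$ of JTZ. An outcome is a pair $(x,y)$ of independent Bernoulli variables, with $f(x,y)=x$ and $g(x,y)=y$. All means lie in a fixed subinterval of $(0,1)$ of positive length. Let $[p,p+\alpha]$ be the middle third of that interval.

**Theorem 2 (Instance-independent lower bound; JTZ, Theorem 3).** *Let $4\le K\le N$ and $M\ge1$. Every policy satisfies*
$$\sup_{\mathcal I\in\mathcal E_{\rm coord}}\mathrm{Reg}\ \ge\ \frac\alpha9\,\Phi.$$

The condition $K\le N$ is implied by the standing assumption $K\ll N,M$ of JTZ. Some restriction on $K$ is necessary, since regret never exceeds $T$.

The proof rests on the fact that $n$ pulls, in expectation, cannot locate an advantage of order $\sqrt{K/n}$.

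**Lemma 2.** *Let $4\le K\le n$, with $n$ real, and let $h\in\{f,g\}$. Fix a policy, and let $X$ be an arm selected from its experiment-phase history by a fixed, possibly randomized, rule. Suppose that, on some $\mathcal I\in\mathcal E_{\rm coord}$ whose $h$-means all equal $p$, the policy makes at most $n$ pulls of arms $2,\dots,K$ in expectation. Then, on some instance in $\mathcal E_{\rm coord}$,*
$$\mathbb E\,\Delta_{h,X}\ge\frac\alpha9\sqrt{K/n}.$$

Appendix B proves this by raising the $h$-mean of one arm and averaging over the choice of that arm.

*Proof of Theorem 2.* Fix a policy, and write its worst-case regret over $\mathcal E_{\rm coord}$ as $\alpha r/9$. We show that $r\ge\Phi$.

**Step 1.** Start from the instance in which all means equal $p$. Let $X=I_\tau$, where $\tau$ is independent and uniform on $[N]$. On every instance, the experiment-phase regret equals $N\,\mathbb E\Delta_{f,X}$. Lemma 2 with $h=f$ and $n=N$ gives
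$$r\ge\sqrt{KN}\ge K.\tag{4}$$

**Step 2.** Now give arm 1 the $f$-mean $p+\alpha$, and leave all other means at $p$. Each pull of another arm costs $\alpha$, while the regret is at most $\alpha r/9$. The expected number of such pulls is therefore at most $n=\min\{N,r\}$, and $n\ge K$ by (4). Lemma 2 with $h=g$ and $X=J$ gives
$$r\ge M\sqrt{K/\min\{N,r\}}.\tag{5}$$

By (5), we have $r\ge M\sqrt{K/N}$ and $r^3\ge KM^2=b^3$. Combining $r\ge b$ with $r\ge K$ gives $r\ge\sqrt{Kb}$. Together with (4), this shows that $r$ is at least each of the four terms in (1). ∎

## 6. Extension: Removing the Logarithms

Theorem 2 is tight up to a constant if we may change the algorithm. This observation is separate from the proofs above and uses one further result. For every horizon $n$ and all $[0,1]$-valued rewards, the MOSS policy of Audibert and Bubeck (2009) has expected cumulative regret at most $49\sqrt{Kn}$. (For $n<K$, any policy meets this bound.)

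**Proposition 1.** *There is a policy with $\mathrm{Reg}\le100\,\Phi$ on every instance.*

*Proof.* Run MOSS on $g$ for $n=\min\{N,\lceil b\rceil\}$ rounds, and then run it afresh on $f$ for $N-n$ rounds. Commit to $I_\tau$, with $\tau$ uniform on $[n]$. Then
$$\mathrm{Reg}\le n+49\sqrt{KN}+49M\sqrt{K/n}.$$
Here $n\le2b$ and $M\sqrt{K/n}\le\max\{M\sqrt{K/N},b\}$, so (1) completes the proof. ∎

Recommending a uniformly chosen past pull is a standard device (Bubeck et al. 2011). JTZ use it in their algorithm for concave commitment rewards.

## 7. Conclusion

Both bounds express the same exchange: $n$ pulls buy an accuracy of about $\sqrt{K/n}$. Lemma 1 and inequality (3) show that elimination achieves this accuracy up to a logarithmic factor, and Lemma 2 shows that no policy does better. Summed over the experiment phase, the error gives the term $\sqrt{KN}$. The pulls available for the commitment decision are limited both by the deadline and by the regret that the policy can afford. These two limits produce the other two regimes.

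## Appendix A. Missing Proof in Section 4

*Proof of Lemma 1.* Draw an infinite i.i.d. sequence of outcomes for each arm in advance, to be revealed in order as the arm is pulled. Then $\hat\mu_{i,\ell}$ and the sets in (2) are defined for all $i$ and $\ell$. They agree with those of the algorithm as far as it runs, since (2) leaves a singleton unchanged.

Let $\kappa$ be the first $k$ such that $|\hat\mu_{i,k}-\mu_{h,i}|>\eta_k/2$ for some arm $i$. If there is none, set $\kappa=\infty$ and $\eta_\infty=0$. Put $Z_h=4\eta_\kappa$.

In an epoch $k<\kappa$, every difference of two means is estimated to within $\eta_k$. By (2), an optimal arm therefore survives all these epochs, and comparison with it shows that each arm of $A_{k+1}$ has gap at most $2\eta_k=4\eta_{k+1}$. Gaps in $A_1$ are at most $1\le4\eta_1$. Since $A_\ell\subseteq A_{\min\{\ell,\kappa\}}$, every arm of $A_\ell$ has gap at most $4\eta_{\min\{\ell,\kappa\}}\le4\eta_\ell+Z_h$.

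Hoeffding's inequality gives $\mathbb P(\kappa=k)\le2Ke^{-m_k\eta_k^2/2}\le2K/H^2$ for every finite $k$. Thus
$$(\mathbb EZ_h)^2\le\mathbb EZ_h^2\le\frac{32K}{H^2}\sum_{k\ge1}4^{-k}\le\frac{16K}{H^2}.\qquad∎$$

## Appendix B. Missing Proof in Section 5

*Proof of Lemma 2.* Let $\delta=\frac13\sqrt{K/n}\le\frac13$ and $q=p+\alpha\delta$. Since $q$ lies in the middle third of the interval of means, both $q$ and $1-q$ are at least $\alpha$. The inequality $\log x\le x-1$ then gives
$$D(\mathrm{Ber}(p),\mathrm{Ber}(q))\le\frac{(q-p)^2}{q(1-q)}\le\delta^2.$$

For $j\ge2$, obtain $\mathcal I_j\in\mathcal E_{\rm coord}$ from $\mathcal I$ by raising the $h$-mean of arm $j$ to $q$. Let $P$ and $P_j$ be the laws of the history under $\mathcal I$ and $\mathcal I_j$, and let $n_j$ be the expected number of pulls of arm $j$ under $P$. The other coordinate of arm $j$ is independent and unchanged, so the chain rule gives $D(P,P_j)\le n_j\delta^2$. By Pinsker's inequality,
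$$P_j(X=j)\le P(X=j)+\delta\sqrt{n_j/2}.$$
We average over $j$, using $\sum_{j\ge2}n_j\le n$, the concavity of the square root, and $K\ge4$:
$$\frac1{K-1}\sum_{j=2}^KP_j(X=j)\le\frac1{K-1}+\delta\sqrt{\frac n{2(K-1)}}\le\frac13+\frac13.$$
Hence $P_j(X\ne j)\ge1/3$ for some $j$. On $\mathcal I_j$, every arm other than $j$ has $h$-gap $\alpha\delta$, so
$$\mathbb E\,\Delta_{h,X}\ge\frac{\alpha\delta}3=\frac\alpha9\sqrt{K/n}.\qquad∎$$
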